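\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\DeclareMathOperator{\Tr}{Tr}
\newcommand{\tr}{^{\mathsf{T}}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\wt}{\widetilde}

\title{A Short Proof of the Regret Bound for Extended Shampoo}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Shampoo preconditions a matrix-shaped gradient on both sides, using powers of two statistics matrices $L_t$ and $R_t$. Anil, Gupta, Koren, Regan and Singer bounded its regret by $\sqrt{2r}\,D\Tr(L_T^{1/2p})\Tr(R_T^{1/2q})$, for gradients of rank at most $r$ and any conjugate exponents $p,q$. Existing proofs of such bounds reduce the problem to a trace inequality from the analysis of full-matrix AdaGrad. We give a proof that needs neither the reduction nor the trace inequality. Both are replaced by one inequality between three real numbers, which holds for every pair of eigenvectors of $L_t$ and $R_t$. The argument takes less than a page, covers all exponents with the original constant, and shows that the rank assumption can be dropped. It also applies to blocked preconditioners and to tensors of any order.
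\end{abstract}

\section{Introduction}

Adaptive gradient methods rescale each step using statistics of past gradients. When the rescaling is coordinate-wise, as in diagonal AdaGrad \citep{duchi,mcmahan}, the analysis is elementary: in each coordinate, the cost of a step is at most twice the growth of the preconditioner, and these increments telescope.

Shampoo \citep{gupta} also rotates the gradient. It maintains a matrix $L_t$ of row statistics and a matrix $R_t$ of column statistics, whose eigenvectors change from round to round, and its analysis has accordingly used heavier tools. To handle very large layers, \citet{anil} let the two sides carry different exponents, stepping along $L_t^{-1/2p}G_tR_t^{-1/2q}$ with $1/p+1/q=1$. Their main guarantee (Theorem~3 of their paper) concerns convex losses whose gradients have rank at most $r$. With step size $\eta=D/\sqrt{2r}$, it reads
\begin{equation}\label{eq:target}
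  \sum_{t=1}^T f_t(W_t)-\sum_{t=1}^T f_t(W^\star)
  \le \sqrt{2r}\,D\,\Tr(L_T^{1/2p})\Tr(R_T^{1/2q}),
  \qquad D=\max_{t\le T}\norm{W_t-W^\star}_2 .
\end{equation}

This paper shows that the coordinate-wise argument is enough to prove~\eqref{eq:target}, provided that each round is analyzed in the eigenbasis of its own preconditioner. Changing the basis between rounds costs nothing, because the quantity that telescopes is a trace.

\subsection{Contributions}

\begin{itemize}
\item We prove~\eqref{eq:target} for all $p,q\in[1,\infty]$ with $1/p+1/q=1$, with the same algorithm, step size and constant (Theorem~\ref{thm:main}). The new step is Lemma~\ref{lem:step}, whose proof is one use each of the scalar Jensen and H\"older inequalities. The rest is the usual telescoping argument. As in earlier work, it uses the monotonicity of matrix powers, and we include the short proof of that fact.
\item The rank never enters the argument, so the step size $D/\sqrt2$ gives~\eqref{eq:target} with $\sqrt{2}$ in place of $\sqrt{2r}$ for all exponents.
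\item The same proof gives the bound of \citet{anil} for blocked preconditioning, and a bound for tensors of any order (Theorems~\ref{thm:block} and~\ref{thm:tensor}).
\end{itemize}

\subsection{Related work}

The main task in a proof of~\eqref{eq:target} is to bound $\sum_t\ip{G_t}{L_t^{-1/2p}G_tR_t^{-1/2q}}$. The analyses we know of do so through the AdaGrad trace inequality
\begin{equation}\label{eq:adagrad}
  \sum_{t=1}^T\Tr\bigl(Z_t\tr M_t^{-1/2}Z_t\bigr)\le 2\Tr\bigl(M_T^{1/2}\bigr),
  \qquad M_t=\epsilon I+\sum_{s=1}^t Z_sZ_s\tr ,
\end{equation}
which goes back to \citet{duchi} and needs its own proof.

\citet{gupta}, for $p=q=2$, and \citet{anil}, in general, apply~\eqref{eq:adagrad} to the flattened gradients. To get there they compare Shampoo with full-matrix AdaGrad in the Loewner order, using a lemma on matrices of rank $r$ and the geometric mean inequality of \citet{ando}. The one-sided method, to which~\eqref{eq:adagrad} applies directly, was analyzed by \citet{xie} and \citet{an}.

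The closest work, and the simplest two-sided analysis we know of, is that of \citet[Appendix~C]{jiang} for $p=q=2$. They split each term by Cauchy--Schwarz, which leaves two one-sided sums of the form~\eqref{eq:adagrad}. H\"older's inequality adapts this route to other exponents; see \citet{li} for an analysis of general exponents in the nonconvex setting. For their respective exponents, \citet{jiang} and \citet{xie} already remove the rank factor and measure distance in the spectral norm. Their bounds also depend on the dimensions more favorably than~\eqref{eq:target} does, and we do not reprove that refinement. Our aim is a simpler proof of~\eqref{eq:target}. Table~\ref{tab:compare} lists the three stages that Lemma~\ref{lem:step} replaces.

\begin{table}[ht]
\centering\small
\begin{tabular}{llll}
\toprule
\textsc{Stage} & \textsc{Via full-matrix AdaGrad} & \textsc{Via one-sided sums} & \textsc{Here}\\
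\midrule
Reduce to \eqref{eq:adagrad} & rank lemma, geometric means & Cauchy--Schwarz or H\"older & none\\
Prove and apply \eqref{eq:adagrad} & in dimension $mn$ & in dimensions $m$ and $n$ & none\\
Convert back to \eqref{eq:target} & the reduction again & compare Schatten norms & none\\
\bottomrule
\end{tabular}
\caption{\small Stages in bounding the gradient term of the regret.}
\label{tab:compare}
\end{table}

The devices that we combine are classical. The last step of Lemma~\ref{lem:step} is the standard estimate for scalar adaptive step sizes \citep{auer,mcmahan}. Applying Jensen's inequality to one matrix in the eigenbasis of another is the method behind the trace inequalities of Peierls and Klein \citep[see][]{carlen}. The eigenbasis of a Kronecker preconditioner has been used to design algorithms, by \citet{george}, \citet[Appendix~B]{anil} and \citet{vyas}. The telescoping of distances follows \citet{zinkevich} and \citet{duchi}.

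\paragraph{Paper organization.}
Section~\ref{sec:prelim} sets up the algorithm and three textbook inequalities. Section~\ref{sec:main} states the two lemmas and the regret bound, and Section~\ref{sec:ext} gives the extensions. The full proof of the regret bound is in Appendix~\ref{sec:proofs}, and the extensions are proved in Appendix~\ref{sec:extproofs}.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Notation.}
For matrices of the same shape, $\ip{X}{Y}=\Tr(X\tr Y)$. The Euclidean norm of a vector is $\norm{u}$, and the spectral norm of a matrix is $\norm{X}_2$. For symmetric matrices, $M\preceq N$ means that $N-M$ is positive semidefinite (PSD), and $M\succ0$ means that $M$ is positive definite. Powers of $M\succ0$ act on its eigenvalues, so $M^0=I$. Throughout, $p,q\in[1,\infty]$ satisfy $1/p+1/q=1$, with $1/\infty=0$, and $1/2p$ stands for $1/(2p)$.

\paragraph{The Shampoo algorithm.}
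Fix $\epsilon,\eta>0$ and $W_1\in\reals^{m\times n}$, and set $L_0=\epsilon I_m$ and $R_0=\epsilon I_n$. In round $t$ the learner plays $W_t$, receives a convex loss $f_t$, and takes a (sub)gradient $G_t$ of $f_t$ at $W_t$. It then computes
\begin{align*}
  L_t&=L_{t-1}+G_tG_t\tr, & A_t&=L_t^{1/2p}, & \wt G_t&=A_t^{-1}G_tB_t^{-1},\\
  R_t&=R_{t-1}+G_t\tr G_t, & B_t&=R_t^{1/2q}, & W_{t+1}&=W_t-\eta\,\wt G_t .
\end{align*}
We define $A_0,B_0$ by the same formulas, and for $t\ge0$ we put
\[
  \tau_t=\Tr(A_t)\Tr(B_t),\qquad \norm{X}_{(t)}^2=\ip{X}{A_tXB_t}.
\]
The latter is the squared Frobenius norm of $A_t^{1/2}XB_t^{1/2}$, so it is nonnegative.

\paragraph{Three textbook inequalities.}
Let $\alpha\in[0,1]$. We use the inequalities of Jensen, H\"older and L\"owner--Heinz in the following forms:
\begin{align}
  u\tr M^\alpha u&\le(u\tr Mu)^\alpha
    &&\text{for } M\succ0,\ \norm{u}=1; \label{eq:jensen}\\
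  x^{1/p}y^{1/q}+z&\le(x+z)^{1/p}(y+z)^{1/q}
    &&\text{for } x,y>0,\ z\ge0; \label{eq:holder}\\
  M^\alpha&\preceq N^\alpha
    &&\text{for } 0\prec M\preceq N. \label{eq:loewner}
\end{align}
The first is the concavity of $x\mapsto x^\alpha$, applied to a weighted average of the eigenvalues of $M$. The second is H\"older's inequality for sums of two terms. The standard proof of the third \citep[Chapter~V]{bhatia} is recalled at the end of Appendix~\ref{sec:proofs}.

\section{Bounding the Regret One Round at a Time}\label{sec:main}

A round of a preconditioned method incurs two costs: one for taking a step, and one for changing the norm in which the distance to $W^\star$ is measured. We charge both to the increment $\tau_t-\tau_{t-1}$.

\paragraph{The cost of a step.}
In one dimension, AdaGrad raises its preconditioner from $h_-$ to $h$, where $h^2=h_-^2+g^2$. It turns out that Shampoo satisfies $h^2\ge h_-^2+g^2$ in every coordinate of its current eigenbasis, where $h_-$ is now the corresponding diagonal entry of the previous preconditioner. Summing the one-dimensional estimate over the coordinates gives our main lemma.

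\begin{lemma}\label{lem:step}
For every $t\ge1$ we have $\ip{G_t}{\wt G_t}\le2(\tau_t-\tau_{t-1})$.
\end{lemma}

\paragraph{The cost of changing the norm.}
The second lemma is the familiar bound on the growth of the norm, written so as to include the initial term.

\begin{lemma}\label{lem:norm}
If $\norm{X}_2\le D$, then the sequence $D^2\tau_t-\norm{X}_{(t)}^2$, $t\ge0$, is nonnegative and nondecreasing.
\end{lemma}

\paragraph{The regret bound.}
Adding up the two costs over all rounds yields the theorem.

\begin{theorem}\label{thm:main}
Let $\eta>0$, $W^\star\in\reals^{m\times n}$ and $D\ge\max_{t\le T}\norm{W_t-W^\star}_2$. Then
\[
  \sum_{t=1}^T\bigl(f_t(W_t)-f_t(W^\star)\bigr)
  \le\sum_{t=1}^T\ip{G_t}{W_t-W^\star}
  \le\Bigl(\frac{D^2}{2\eta}+\eta\Bigr)\Tr(L_T^{1/2p})\Tr(R_T^{1/2q}).
\]
\end{theorem}

For $r\ge1$ and the step size $\eta=D/\sqrt{2r}$ of \citet{anil}, the leading factor equals
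\[
  \frac{r+1}{\sqrt{2r}}\,D\le\sqrt{2r}\,D ,
\]
which proves~\eqref{eq:target}. (If $r=0$ or $D=0$, the middle sum vanishes and~\eqref{eq:target} is trivial.) For $\eta=D/\sqrt2$ the factor is $\sqrt2D$, whatever the ranks of the gradients. As in the original statement, a tuned bound applies when the iterates produced with that step size stay within distance $D$ of $W^\star$. Since the Frobenius norm dominates the spectral norm, the theorem also covers the reading of~\eqref{eq:target} in which $D$ is a Frobenius distance.

\section{Extensions}\label{sec:ext}

Nothing in this section is needed for Theorem~\ref{thm:main}.

\paragraph{Blocked preconditioners.}
Split the parameters into $k$ matrix blocks $W^1,\dots,W^k$, and run the algorithm on each block with a common step size $\eta$. Block $j$ keeps its own statistics $L_t^j,R_t^j$ and has its own conjugate exponents $p_j,q_j$.

\begin{theorem}\label{thm:block}
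If $\norm{W_t^j-W^{\star j}}_2\le D$ for all $j$ and all $t\le T$, then the regret against $W^\star$ is at most
\[
  \Bigl(\frac{D^2}{2\eta}+\eta\Bigr)\sum_{j=1}^k\Tr\bigl((L_T^j)^{1/2p_j}\bigr)\Tr\bigl((R_T^j)^{1/2q_j}\bigr).
\]
\end{theorem}

When the blocks are column vectors, $p_j=1$ and $\eta=D/\sqrt{2k}$, this is at most $\sqrt{2k}\,D\sum_j\Tr((L_T^j)^{1/2})$, which is Theorem~4 of \citet{anil}. Taking $\eta=D/\sqrt2$ removes the factor $\sqrt k$.

\paragraph{Tensors.}
For $G\in\reals^{n_1}\otimes\dots\otimes\reals^{n_d}$, let $G^{[i]}$ be the matrix whose $n_i$ rows are the flattened slices of $G$ along the $i$th index. Given $p_1,\dots,p_d\in[1,\infty]$ with $\sum_i1/p_i=1$, the algorithm is
\[
  L_{t,i}=\epsilon I_{n_i}+\sum_{s=1}^tG_s^{[i]}(G_s^{[i]})\tr,\qquad
  H_t=\bigotimes_{i=1}^dL_{t,i}^{1/2p_i},\qquad
  W_{t+1}=W_t-\eta H_t^{-1}G_t .
\]

\begin{theorem}\label{thm:tensor}
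If $|\ip{W_t-W^\star}{u_1\otimes\dots\otimes u_d}|\le D$ for all unit vectors $u_1,\dots,u_d$ and all $t\le T$, then the regret against $W^\star$ is at most
$\bigl(\frac{D^2}{2\eta}+\eta\bigr)\prod_{i=1}^d\Tr(L_{T,i}^{1/2p_i})$.
\end{theorem}

\paragraph{Comparison with full-matrix AdaGrad.}
Our proof bypasses Lemma~1 of \citet{anil}. That lemma also serves to motivate the algorithm, so we note that it follows in a few lines from~\eqref{eq:loewner}.

\begin{lemma}[\citealp{anil}]\label{lem:compare}
Suppose that $G_1,\dots,G_t$ have rank at most $r$, where $r\ge1$, and let $g_s$ be $G_s$ flattened row by row. Then
$\widehat H_t:=\epsilon I_{mn}+\sum_{s=1}^tg_sg_s\tr\preceq r\,L_t^{1/p}\otimes R_t^{1/q}$.
\end{lemma}

\section{Concluding Remarks}

The regret bound for extended Shampoo follows from the one-dimensional analysis of AdaGrad, carried out in a basis that moves with the algorithm. The proof also shows where each feature of the bound comes from:
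\begin{itemize}
\item The condition $1/p+1/q=1$ is what~\eqref{eq:holder} requires. It ensures that adding $g^2$ to both statistics adds at least $g^2$ to the squared preconditioner.
\item The product of traces is the potential that pays for both costs of a round.
\item The rank $r$ and the number of blocks $k$ entered only through the comparison with full-matrix AdaGrad.
\end{itemize}

\appendix

\section{Deferred proofs}\label{sec:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:step}]
Let $u$ and $v$ be unit eigenvectors of $L_t$ and $R_t$, with eigenvalues $\lambda$ and $\mu$. Put
\[
  g=u\tr G_tv,\qquad h=\lambda^{1/2p}\mu^{1/2q},\qquad h_-=(u\tr A_{t-1}u)(v\tr B_{t-1}v).
\]
We have $0<u\tr L_{t-1}u=\lambda-\norm{G_t\tr u}^2\le\lambda-g^2$, and likewise $0<v\tr R_{t-1}v\le\mu-g^2$. By~\eqref{eq:jensen} and then~\eqref{eq:holder},
\[
  h_-^2+g^2\le(\lambda-g^2)^{1/p}(\mu-g^2)^{1/q}+g^2\le h^2 .
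\]
Hence $g^2\le h^2-h_-^2\le2h(h-h_-)$, that is, $g^2/h\le2(h-h_-)$. Sum this as $u$ and $v$ range over orthonormal eigenbases of $L_t$ and $R_t$. Since $u\tr\wt G_tv=g/h$, the terms $g^2/h$ add up to $\ip{G_t}{\wt G_t}$. The terms $h$ add up to $\tau_t$, and the terms $h_-$ add up to $\tau_{t-1}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:norm}]
The sequence is $F(A_t,B_t)$, where $F(A,B)=D^2\Tr(A)\Tr(B)-\ip{X}{AXB}$ is bilinear. For any vectors $a,b$,
\[
  F(aa\tr,bb\tr)=D^2\norm{a}^2\norm{b}^2-(a\tr Xb)^2\ge0 .
\]
Every PSD matrix is a sum of matrices $aa\tr$. So on pairs of PSD matrices $F$ is nonnegative, and hence nondecreasing in each argument. Finally, $A_{t-1}\preceq A_t$ and $B_{t-1}\preceq B_t$ by~\eqref{eq:loewner}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The first inequality is convexity. For the second, let $X_t=W_t-W^\star$, so that $X_{t+1}=X_t-\eta\wt G_t$. Expanding the square and applying the two lemmas gives
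\begin{align*}
  2\eta\ip{G_t}{X_t}
  &=\norm{X_t}_{(t)}^2-\norm{X_{t+1}}_{(t)}^2+\eta^2\ip{G_t}{\wt G_t}\\
  &\le\norm{X_t}_{(t-1)}^2-\norm{X_{t+1}}_{(t)}^2+(D^2+2\eta^2)(\tau_t-\tau_{t-1}).
\end{align*}
The right side telescopes, and $\norm{X_1}_{(0)}^2\le D^2\tau_0$ by Lemma~\ref{lem:norm}. Therefore $2\eta\sum_{t=1}^T\ip{G_t}{X_t}\le(D^2+2\eta^2)\tau_T$.
\end{proof}

For completeness, here is the textbook proof of the monotonicity of powers.

\begin{proof}[Proof of~\eqref{eq:loewner}]
The cases $\alpha=0,1$ are trivial. For $0<\alpha<1$ and $x>0$, rescaling $s$ by $x$ shows that $\int_0^\infty(1-\frac{s}{x+s})s^{\alpha-1}\,ds=c_\alpha x^\alpha$ with $0<c_\alpha<\infty$. Thus
\[
  c_\alpha M^\alpha=\int_0^\infty\bigl(I-s(M+sI)^{-1}\bigr)s^{\alpha-1}\,ds .
\]
The integrand is nondecreasing in $M$, because $z\tr P^{-1}z=\max_y\,(2y\tr z-y\tr Py)$ is nonincreasing in $P\succ0$ for every vector $z$.
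\end{proof}

\section{Proofs of the extensions}\label{sec:extproofs}

\begin{proof}[Proof of Theorem~\ref{thm:block}]
By convexity, the regret is at most $\sum_j\sum_t\ip{G_t^j}{W_t^j-W^{\star j}}$, where $G_t^j$ is the $j$th block of $G_t$. Apply Theorem~\ref{thm:main} to each block, with the linear losses $\ip{G_t^j}{\cdot\,}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tensor}]
Let $\tau_t=\Tr(H_t)$, $\norm{X}_{(t)}^2=\ip{X}{H_tX}$ and $\wt G_t=H_t^{-1}G_t$. The proof of Theorem~\ref{thm:main} applies unchanged once the two lemmas are verified.

For Lemma~\ref{lem:step}, take a unit eigenvector $u_i$ of each $L_{t,i}$, with eigenvalue $\lambda_i$. Put $U=u_1\otimes\dots\otimes u_d$, $g=\ip{G_t}{U}$, $h=\prod_i\lambda_i^{1/2p_i}$ and $h_-=\ip{U}{H_{t-1}U}=\prod_iu_i\tr L_{t-1,i}^{1/2p_i}u_i$. For each $i$, the number $g$ is the inner product of $(G_t^{[i]})\tr u_i$ with a unit vector, so $0<u_i\tr L_{t-1,i}u_i\le\lambda_i-g^2$. By~\eqref{eq:jensen} and H\"older's inequality with $d$ factors,
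\[
  h_-^2+g^2\le\prod_{i=1}^d(\lambda_i-g^2)^{1/p_i}+g^2\le h^2 .
\]
As before, $g^2/h\le2(h-h_-)$, and we sum over an orthonormal basis of such tensors $U$.

For Lemma~\ref{lem:norm}, let $X=W_s-W^\star$ with $s\le T$. The form $D^2\prod_i\Tr(P_i)-\ip{X}{(P_1\otimes\dots\otimes P_d)X}$ is multilinear in $P_1,\dots,P_d$, and by the hypothesis on $D$ it is nonnegative when each $P_i=a_ia_i\tr$. It is therefore nonnegative and nondecreasing on PSD arguments, and~\eqref{eq:loewner} finishes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:compare}]
Let $\Pi$ be the orthogonal projection onto the row space of $G_s$. By Cauchy--Schwarz, $\ip{G_s}{X}^2=\ip{\Pi}{G_s\tr X}^2\le r\ip{X}{G_sG_s\tr X}$ for every $X$. Summing over $s$ gives $\widehat H_t\preceq rL_t\otimes I_n$, and symmetrically $\widehat H_t\preceq rI_m\otimes R_t$; these two bounds are due to \citet{gupta}.

We combine them by the usual congruence argument for matrix means. Let $S=I_m\otimes R_t^{-1/2}$ and $K=S\widehat H_tS/r$. Then $0\prec K\preceq I$ and $K\preceq L_t\otimes R_t^{-1}$, so~\eqref{eq:loewner} gives
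\[
  K\preceq K^{1/p}\preceq L_t^{1/p}\otimes R_t^{-1/p}.
\]
Multiplying by $S^{-1}$ on the left and on the right proves the claim.
\end{proof}

\end{document}
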